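# THE BEST-CASE TOTAL VARIATION ERROR OF A SMOOTHED EMPIRICAL DISTRIBUTION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

The empirical distribution of $n$ observations with a density on $R^d$ is convolved with an arbitrary probability distribution, which may depend on the true density and on the sample. We determine the least expected total variation error attainable in this way as $d,n\to\infty$.

If $n^{2/d}\to L>1$, the error for the most favourable density tends to $1/\Lambda(L)$, provided $\Lambda$ is continuous at $L$. The nondecreasing function $\Lambda$ is defined by an extremal problem for a one-dimensional random walk. It equals $e$ for $1<L<2$ and lies between $\lfloor L\rfloor+1$ and $L+3$ for $L\ge2$. The best error therefore stays at $1/e$ up to about $2^{d/2}$ observations, where it drops discontinuously.

Log-concave densities need superexponentially many observations. If $n^{2/d}/\sqrt d\to c\in(0,\infty)$, the least error among them tends to $2\Phi(1/(4c))-1$. For nonrandom kernels of variable sign we show that every density still needs exponentially many observations.

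## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution $F$ on $R^d$ with density $f$. A probability distribution $W$, called the kernel, gives the estimator

$$F_n(A)=\frac1n\sum_{j=1}^n W(A-X_j). \tag{1.1}$$

If $W$ has a density $w$, then $F_n$ has the density

$$f_n(z)=\frac1n\sum_{j=1}^n w(z-X_j). \tag{1.2}$$

For $d=1$ and continuous $F$, Yamato [15] proved that (1.1) converges almost surely, uniformly over half-lines, exactly when the kernels converge weakly to the unit mass at zero. His theorem places no restriction on the form of the kernels, and its necessity part applies to each single distribution. We retain both features and ask how many observations are necessary for accuracy over all events. The error is thus $\|F_n-F\|=\sup_A|F_n(A)-F(A)|$, where $A$ runs over the Borel sets. For (1.2) it equals $\frac12\int|f_n-f|$.

The closest earlier results known to us are the following. Devroye [3] found the necessary and sufficient condition for consistency when one kernel is rescaled by a bandwidth. On the line, Devroye and Penrod [5] obtained an asymptotic lower bound of order $n^{-2/5}$ valid for every density, and Devroye [4] gave lower bounds for kernels whose shape changes with $n$. Multivariate asymptotic bounds are due to Holmström and Klemelä [8]. In all of these the dimension is fixed.

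The usual evidence for a curse of dimensionality comes from calculations for particular densities and kernels, as in Scott and Wand [11], or from minimax theory, which McDonald [10] developed for growing $d$. A minimax bound concerns the least favourable density of a class. It leaves open whether a well chosen kernel can succeed on a favourable one.

To settle this we put

$$R_n(f)=\inf_W E\|F_n-F\|, \tag{1.3}$$

where $W$ may depend on $f$ and, measurably, on the whole sample. A lower bound for $R_n(f)$ applies to every rule for choosing a bandwidth, a bandwidth matrix or a kernel shape common to all the observations. All our upper bounds use nonrandom kernels. Since the choice $W=F(\cdot+X_1)$ gives $R_1(f)=0$, the lower bounds contain a remainder

$$\delta_n=\sqrt{(\log n)/n}+2/n .$$

Throughout, $X$ has density $f$, $\Phi$ is the standard normal distribution function, and $\varphi_t$ is the density of $N(0,tI)$ on $R^d$. We write $H(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$.

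In section 2 we bound $R_n(f)$ from below, for finite $n$ and $d$, by the concentration function of $\log f(X)$.

In section 3 this bound is shown to be asymptotically exact for the normal density and for the most favourable log-concave density. The critical sample size for both is $d^{d/4}e^{O(d)}$.

Section 4 contains the main result, on the limit of $\inf_f R_n(f)$ when $n$ grows exponentially with $d$.

Section 5 treats nonrandom kernels of variable sign. Watson and Leadbetter [14] allowed such kernels, while Yamato excluded them so that the estimator would be a distribution. They reduce the base of the exponential growth needed for a small error, but do not remove that growth. The best base for them is not determined here.

## 2. A lower bound for each density.

The first lemma describes the part of $F_n$ which agrees with $F$. It also removes the dependence of the kernel on the sample.

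**LEMMA 1.** *For every kernel there exist a nonrandom probability density $w$ and a function $q$ on $R^d\times R^d$ such that*

$$0\le q(x,y)\le f(x)\min\{w(y),\,nf(x+y)\}, \tag{2.1}$$

$$\iint_{x+y\in A}q\le F(A)\quad\text{for all Borel sets }A, \tag{2.2}$$

$$\iint q\ge 1-E\|F_n-F\|-\delta_n. \tag{2.3}$$

*For a nonrandom kernel, $\delta_n$ may be omitted.*

PROOF. Replacing the singular part of $W$ by an absolutely continuous measure of the same mass cannot increase the error. We may therefore assume that $W$ has a density $\tilde w$, jointly measurable in its argument and the sample. Put $w=E\tilde w$ and $a=\min(1,f/f_n)$, with $a=1$ where $f_n=0$. Define a measure on pairs by

$$m(B)=E\,\frac1n\sum_{j=1}^n\int 1_B(X_j,y)\,a(X_j+y)\,\tilde w(y)\,dy .$$

Then $m\{x+y\in A\}=E\int_A\min(f,f_n)\le F(A)$, and $m$ has total mass $1-E\|F_n-F\|$. Moreover

$$n^{-1}a(X_j+y)\,\tilde w(y)\le f(X_j+y), \tag{2.4}$$

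so $m$ has a density $m(x,y)\le nf(x)f(x+y)$.

Fix $B$ and put $\pi(y)=\int1_B(x,y)f(x)\,dx$. Call $y$ exceptional if

$$\sum_j1_B(X_j,y)>n\pi(y)+1+\sqrt{n\log n}.$$

The other values of $y$ contribute at most $\int\pi w+1/n+\sqrt{(\log n)/n}$ to $m(B)$. Given $X_j$, a fixed $y$ is exceptional with probability at most $n^{-2}$, by Hoeffding's inequality for the remaining observations. By (2.4), the exceptional values contribute at most

$$\sum_j n^{-2}\int Ef(X_j+y)\,dy=1/n .$$

Hence $m(B)\le\iint_Bf(x)w(y)+\delta_n$.

Take $B=\{m(x,y)>f(x)w(y)\}$ and $q(x,y)=\min\{m(x,y),f(x)w(y)\}$. This gives (2.1)–(2.3). For a nonrandom kernel, $m(x,y)\le f(x)w(y)$ holds from the start. ∎

**LEMMA 2.** *Let $f,w,p$ be probability densities on $R^d$, $0\le\lambda\le1$ and $0<\theta\le1/2$. Then*

$$\iint f(x)^{1-\theta\lambda}w(y)^{1-\theta(1-\lambda)}p(x+y)^\theta\,dx\,dy\le\exp\Big\{-\frac{\theta d}{2}H(\lambda)+\theta^2d\,\lambda(1-\lambda)\Big\}.$$

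PROOF. We use Young's inequality with the sharp constant (Beckner [1], Brascamp and Lieb [2]). It states that, if $\alpha_1,\alpha_2,\alpha_3\in(0,1]$ have sum 2, then

$$\iint f(x)^{\alpha_1}w(y)^{\alpha_2}p(x+y)^{\alpha_3}\le\exp\Big\{\frac d2\sum_{i=1}^3\big[(1-\alpha_i)\log(1-\alpha_i)-\alpha_i\log\alpha_i\big]\Big\}.$$

With $\kappa(u)=-(1-u)\log(1-u)$, the sum in our case is

$$-\theta H(\lambda)+\kappa(\theta\lambda)+\kappa(\theta(1-\lambda))-\kappa(\theta).$$

Since $\kappa''(u)=-1/(1-u)$, the last three terms together equal

$$\int_0^{\theta\lambda}\!\!\int_0^{\theta(1-\lambda)}\frac{du\,dv}{1-u-v}\le2\theta^2\lambda(1-\lambda).\qquad ∎$$

Lieb [9] derived the entropy power inequality from Young's inequality by letting the exponents tend to their limiting values. Keeping $\theta>0$ gives estimates in probability instead. A related statement for sums of sets is due to Szarek and Voiculescu [13].

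**THEOREM 1.** *Let $L\ge2$, $n\le L^{d/2}$ and $0<\eta<1$. For every density $f$ on $R^d$ and every interval $J$ of length $(1-\eta)d/(2L)$,*

$$R_n(f)\ge P[\log f(X)\in J]-\exp\Big(-\frac{\eta^2d}{32L}\Big)-\delta_n .$$

*If only nonrandom kernels are admitted, $\delta_n$ may be omitted.*

PROOF. We may take $J=[v,v+\ell]$. Let $q$ and $w$ be as in Lemma 1, and put $\lambda=1-1/L$, $\theta=\eta/4$. On the set $B=\{f(x+y)\ge e^{-\ell}f(x)\}$, (2.1) gives

$$q(x,y)\le n^{\theta(1-\lambda)}e^{\theta\lambda\ell}f(x)^{1-\theta\lambda}w(y)^{1-\theta(1-\lambda)}f(x+y)^\theta .$$

We have $\log n\le-(d/2)\log(1-\lambda)$ and $\log\lambda\le-1/L$. Lemma 2 therefore yields

$$\iint_Bq\le\exp\Big\{\theta\lambda\Big(\ell+\frac d2\log\lambda+\frac{\theta d}L\Big)\Big\}\le\exp\Big(-\frac{\lambda\eta^2d}{16L}\Big)\le\exp\Big(-\frac{\eta^2d}{32L}\Big).$$

A pair outside $B$ satisfies $\log f(x+y)<v$ or $\log f(x)>v+\ell$. The first kind has $q$-mass at most $P[\log f(X)<v]$, by (2.2). The second has $q$-mass at most $P[\log f(X)>v+\ell]$, by (2.1). Adding the three bounds and using (2.3) completes the proof. ∎

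For example, let the coordinates of $X$ be independent with a fixed density $p$ such that $\int p\log^2p<\infty$. Then $\log f(X)$ has variance $O(d)$. By Theorem 1 and Chebyshev's inequality, $R_n(f)\to1$ whenever $d,n\to\infty$ with $n^{2/d}=o(\sqrt d)$.

## 3. Log-concave densities.

Our upper bounds rest on the next lemma. Its proof is the truncation argument familiar from the approximation of channel outputs (see Han and Verdú [7]).

**LEMMA 3.** *Let $d\to\infty$, and let $n$, $f$ and $s,t>0$ depend on $d$. Suppose that $|X|^2/(sd)\to1$ in probability and $\liminf n^{2/d}t/(s+t)>1$. Then the estimator* (1.2) *with $w=\varphi_t$ satisfies $E\int|f_n-f*\varphi_t|\to0$.*

PROOF. Put $g=f*\varphi_t$, and let $Y$ have density $\varphi_t$ and be independent of $X$. The ratio $f_n(z)/g(z)$ is an average of $n$ independent copies of $\xi=\varphi_t(z-X)/g(z)$, and $E\xi=1$. Splitting $\xi$ at the level $n/d$ gives

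$$E|f_n(z)/g(z)-1|\le d^{-1/2}+2E[\xi;\ \xi>n/d].$$

Multiplying by $g(z)$ and integrating, we obtain

$$E\int|f_n-g|\le d^{-1/2}+2P\big[\varphi_t(Y)>(n/d)\,g(X+Y)\big]. \tag{3.1}$$

Since $X+Y$ has density $g$, the event $g(X+Y)\le\varphi_{s+t}(X+Y)/d$ has probability at most $1/d$. Also

$$\frac2d\log\frac{\varphi_t(Y)}{\varphi_{s+t}(X+Y)}=\log\frac{s+t}t-\frac{|Y|^2}{td}+\frac{|X+Y|^2}{(s+t)d},$$

and the last two ratios tend to 1 in probability. By the assumption on $n$, the probability in (3.1) tends to zero. ∎

That the gamma distribution is extremal for the fluctuations of $\log f(X)$ under log-concavity is known from Fradelizi, Madiman and Wang [6]. We need this fact in the following form.

**LEMMA 4.** *Let $f=f_d$ be log-concave densities on $R^d$. There are numbers $v_d$ such that, for every $a>0$,*

$$\liminf_{d\to\infty}P\big[|\log f(X)-v_d|\le a\sqrt d\,\big]\ge2\Phi(a)-1 .$$

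PROOF. Let $Z$ be the sum of $-\log f(X)$ and an independent standard exponential variable. Its density is $e^{-u}\psi(u)^d$, where $\psi(u)^d$ is the volume of $\{-\log f\le u\}$. By the Brunn–Minkowski inequality, $\psi$ is concave on $[u_*,\infty)$, where $u_*=-\log\sup f$ and $\psi(u_*)$ is defined by continuity from the right. Below $u_*$ it vanishes.

Let $u_0$ maximize the density of $Z$. Then $\psi(u_0+v)\le\psi(u_0)e^{v/d}$, with equality at $v=0$. Concavity improves this to $\psi(u_0+v)\le\psi(u_0)(1+v/d)$ for $u_0+v\ge u_*$. Hence $Z-u_0>-d$ almost surely, and the function

$$r(v)=\frac{\psi(u_0+v)}{1+v/d},\qquad v>-d,$$

is largest at 0. Its upper level sets are intervals, again by concavity. Thus $r$ does not increase as $v$ moves away from 0 on either side.

Let $G$ have the gamma distribution with shape $d+1$. The density of $Z-u_0$ is proportional to $r^d$ times the density of $G-d$. Consequently, conditionally on either sign, $|Z-u_0|$ is stochastically smaller than $|G-d|$ conditioned on the same sign. By the central limit theorem, both conditional probabilities of $|G-d|\le a\sqrt d$ tend to $2\Phi(a)-1$. The exponential summand is negligible on the scale $\sqrt d$, so we may take $v_d=-u_0$. ∎

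**THEOREM 2.** *Let $d\to\infty$ and $n^{2/d}/\sqrt d\to c\in(0,\infty)$. Then*

$$\inf\{R_n(f): f\text{ log-concave on }R^d\}\to2\Phi\Big(\frac1{4c}\Big)-1, \tag{3.2}$$

*and $R_n(f)$ has this limit for $f(x)\propto e^{-|x|}$. For nondegenerate normal densities,*

$$R_n(f)\to2\Phi\Big(\frac{\sqrt2}{4c}\Big)-1. \tag{3.3}$$

*In both cases nonrandom normal kernels attain the limit.*

PROOF. Apply Theorem 1 with $L=c'\sqrt d$, where $c'>c$. The interval $J$ has half-length $(1-\eta)\sqrt d/(4c')$, and both remainders tend to zero. For log-concave densities we centre $J$ by Lemma 4. For normal densities, $\log f(X)$ is asymptotically normal with variance $d/2$, and we centre $J$ at its mean. Letting $\eta\downarrow0$ and $c'\downarrow c$ gives the two lower bounds.

For the upper bounds, affine invariance allows us to take the normal density to be standard. Write $X=\sqrt S\,Z$, with $Z$ standard normal in $R^d$ and independent of $S$. In the normal case $S=1$, and we put $s=1$, $\sigma^2=2$. For $f\propto e^{-|x|}$, the identity

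$$\int_0^\infty u^{-1/2}\exp\Big(-\frac u2-\frac{|x|^2}{2u}\Big)du=\sqrt{2\pi}\,e^{-|x|}$$

shows that $S$ is chi-square with $d+1$ degrees of freedom. Here we put $s=d$, $\sigma^2=4$.

Use the kernel $\varphi_t$ with $t=bs/\sqrt d$, where $b>1/c$. By Lemma 3, the expected error differs by $o(1)$ from the distance between the laws of $\sqrt S\,Z$ and $\sqrt{S+t}\,Z$. By spherical symmetry, this is the distance between the laws of

$$\sqrt d\log\frac Ss+\sqrt d\log\frac{|Z|^2}d\qquad\text{and}\qquad\sqrt d\log\frac{S+t}s+\sqrt d\log\frac{|Z|^2}d .$$

Each random summand converges to a normal law in total variation, by Stirling's formula and Scheffé's theorem. The two laws thus converge in total variation to $N(0,\sigma^2)$ and $N(b,\sigma^2)$, whose distance is $2\Phi(b/(2\sigma))-1$. Now let $b\downarrow1/c$. ∎

The lower bounds used only $n\to\infty$ and $n\le L^{d/2}$. So let $0<\varepsilon<1$ and $z=\Phi^{-1}((1+\varepsilon)/2)$. The error $\varepsilon$ becomes attainable for the most favourable log-concave density at

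$$n=\Big\{(1+o(1))\frac d{16z^2}\Big\}^{d/4}.$$

For a normal density, 16 is replaced by 8.

## 4. The most favourable density.

Let $T_1,T_2,\dots$ be independent with a common distribution $\nu$ on $(0,\infty)$. Put $S_0=0$ and $S_k=T_1+\dots+T_k$. For $L>1$ define

$$\tau_L=\min\{k\ge1:S_k>LT_k\},\qquad\Lambda(L)=\sup_\nu E\tau_L. \tag{4.1}$$

Thus $\tau_L$ is the first time at which the newest term is less than a fraction $1/L$ of the sum. The function $\Lambda$ is nondecreasing.

**LEMMA 5.** *For $1<L<2$ we have $\Lambda(L)=e$. For $L\ge2$ we have $\lfloor L\rfloor+1\le\Lambda(L)\le L+3$.*

PROOF. Let $1<L<2$. On the event $\tau_L>k$ we have $T_j\ge S_{j-1}/(L-1)>T_{j-1}$ for $2\le j\le k$. Hence $P[\tau_L>k]\le1/k!$, and $E\tau_L\le e$. If $\log T_1$ is uniform on $(0,M)$ and $M\to\infty$, then $P[\tau_L>k]\to1/k!$ for every $k$. So $\Lambda(L)=e$.

Let $L\ge2$. A constant $T_1$ gives the lower bound. For the upper bound we show that

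$$P[\tau_L>k]\le(L/k)^L\qquad\text{for }k>L. \tag{4.2}$$

Condition on the unordered values $T_1,\dots,T_k$, so that their order is uniformly random. By continuity there is $a>0$, depending only on these values, such that the numbers $U_j=\min(T_j/a,1)$ have sum $L$.

On the event $\tau_L>k$ we have $U_1+\dots+U_j\le LU_j$ for all $j\le k$. This is trivial if $U_j=1$, and otherwise it follows from $S_j\le LT_j$. Since every $U_j\le1$, we get

$$U_{k-i}\ge1-i/L\qquad\text{for all integers }0\le i<L. \tag{4.3}$$

Let $G(u)$ be the fraction of the $U_j$ which are at least $u$. Reveal $U_k,U_{k-1},\dots$ in turn. If (4.3) has held before step $i$, no value below $1-i/L$ has yet been used. The conditional probability that it holds at step $i$ is then at most $G(1-i/L)$. Since $G$ is nonincreasing and equals 1 for $u\le0$, the probability of (4.3) is at most

$$\prod_{0\le i<L}G(1-i/L)\le\exp\Big(L\int_0^1\log G\Big)\le\Big(\int_0^1G\Big)^L=(L/k)^L .$$

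This proves (4.2). Therefore

$$E\tau_L\le1+\int_0^\infty\min\{1,(L/u)^L\}\,du=1+L+\frac L{L-1}\le L+3.\qquad ∎$$

**THEOREM 3.** *Let $L>1$ and $d,n\to\infty$, and let $f$ range over all densities on $R^d$.*

(i) *If $\limsup n^{2/d}<L$, then $\liminf\,\inf_fR_n(f)\ge1/\Lambda(L)$.*

(ii) *If $\liminf n^{2/d}>L$, then $\limsup\,\inf_fR_n(f)\le1/\Lambda(L)$. This remains true when the kernel is nonrandom and both it and $f$ are scale mixtures of normal densities.*

PROOF OF (i). Take any $f$ and any kernel, with $q$ and $w$ as in Lemma 1. Put

$$s(x)=f(x)^{-2/d},\qquad t(y)=w(y)^{-2/d}.$$

Choose $L'$ with $\limsup n^{2/d}<L'<L$. Then choose $0<\varepsilon<1$ so small that $\gamma=1-(e^\varepsilon-1)L'\ge L'/L$. We first show that

$$s(x)+\gamma t(y)\le s(x+y)\le L\gamma t(y) \tag{4.4}$$

outside a set of $q$-mass $o(1)$, uniformly in $f$ and the kernel.

Where $s(x+y)>L't(y)$, (2.1) gives $q\le n(L')^{-d/2}f(x)w(y)$. This set therefore has $q$-mass $o(1)$.

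Next fix $\lambda\in[0,1]$. By Markov's inequality and Lemma 2 with $p=f$ and $\theta=\varepsilon/2$, the set

$$\{e^{H(\lambda)}s(x)^\lambda t(y)^{1-\lambda}>e^{\varepsilon/2}s(x+y)\}$$

has mass at most $\exp(-\varepsilon^2d/16)$ under $f(x)w(y)$, and hence under $q$. The function $e^{H(\lambda)}u^\lambda(1-u)^{1-\lambda}$, with $0^0=1$, is continuous in $u\in[0,1]$ and equals 1 at $u=\lambda$. By compactness there are finitely many $\lambda$, depending only on $\varepsilon$, for which the maximum of these functions exceeds $e^{-\varepsilon/2}$ on all of $[0,1]$. Taking $u=s(x)/(s(x)+t(y))$, we conclude that

$$s(x)+t(y)\le e^\varepsilon s(x+y)$$

outside a set of $q$-mass $o(1)$. Outside both exceptional sets,

$$s(x)+t(y)\le s(x+y)+(e^\varepsilon-1)L't(y)\qquad\text{and}\qquad s(x+y)\le L't(y),$$

which implies (4.4).

Let $q'$ be the restriction of $q$ to the set (4.4). Let $Y$ have density $w$, and take for $\nu$ the distribution of $\gamma t(Y)$. For $u\ge0$ put

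$$V(u)=E\min\{k\ge1:u+S_k>LT_k\}.$$

Then $V$ is nonincreasing and $V(0)\le\Lambda(L)<\infty$. Conditioning on the first step gives

$$V(u)=1+E[V(u+T_1);\ u+T_1\le LT_1].$$

From (4.4), the monotonicity of $V$ and the bound $q'\le f(x)w(y)$, it follows that

$$\iint V(s(x+y))\,q'(x,y)\le EV(s(X))-1 .$$

By (2.2), $F$ minus the image of $q'$ under addition is a nonnegative measure of mass $1-\iint q'$. Hence

$$\iint V(s(x+y))\,q'(x,y)\ge EV(s(X))-\Lambda(L)\Big(1-\iint q'\Big).$$

The last two inequalities give $1-\iint q'\ge1/\Lambda(L)$. By (2.3), $E\|F_n-F\|\ge1/\Lambda(L)-o(1)$.

PROOF OF (ii). Fix $\nu$. It is enough to attain the error $1/E\tau_L+o(1)$. Rounding the $T_j$ up to integer powers of $1+\eta$, and replacing $L$ by $(1+\eta)L$, cannot decrease the stopping time. Taking $\eta$ small, we may thus assume that $\nu$ is carried by a countable set.

Define a probability distribution on a countable subset of $[0,\infty)$ by

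$$\mu_s=\frac1{E\tau_L}\sum_{k\ge0}P[\tau_L>k,\ S_k=s].$$

Then $\mu_0=1/E\tau_L$, and conditioning on the last step gives

$$\mu_u=\sum_{s+t=u,\ s+t\le Lt}\mu_s\nu_t\qquad(u>0). \tag{4.5}$$

Take $f=\sum_s\mu_s\varphi_s$ and $w=\sum_t\nu_t\varphi_t$, where $\varphi_0$ is to mean $\varphi_{1/d^2}$. Label each observation by the component from which it is drawn. Then

$$f_n=\sum_{s,t}\nu_tg_{s,t},\qquad g_{s,t}(z)=\frac1n\sum_{j:\ X_j\text{ has label }s}\varphi_t(z-X_j).$$

The proportion of observations with label $s$ tends to $\mu_s$ in probability. Lemma 3, applied conditionally on the labels, shows that

$$E\int|g_{s,t}-\mu_s\varphi_{s+t}|\to0\qquad\text{whenever }s+t\le Lt. \tag{4.6}$$

For $s=0$ we have also used $\int|\varphi_{t+1/d^2}-\varphi_t|\to0$.

The left side of (4.6) is at most $2\mu_s$. We may therefore sum over these pairs with weights $\nu_t$, by dominated convergence. By (4.5), their contribution to $f_n$ differs from $\sum_{u>0}\mu_u\varphi_u$ by $o(1)$ in mean $L_1$ norm. The other pairs contribute a nonnegative function. Thus $E\int\min(f,f_n)\ge1-\mu_0-o(1)$, as required. ∎

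Combining the theorem with Lemma 5, we obtain the following.

**COROLLARY.** *Let $d\to\infty$ and $n^{2/d}\to L\in(1,\infty)$. If $\Lambda$ is continuous at $L$, as it is with at most countably many exceptions, then*

$$\inf_fR_n(f)\to1/\Lambda(L).$$

*For every $L<2$ the limit is $1/e$. For every $L>2$ all limit points lie between $1/(L+3)$ and $1/\lceil L\rceil$, and so are at most $1/3$.*

Part (i) also gives the asymptotic lower bound $1/e$ when $n\to\infty$ subexponentially in $d$. Beyond the threshold $2^{d/2}$, the error $1/3$ is reached by a simple example: the density $(\varphi_{1/d^2}+\varphi_1+\varphi_2)/3$ with the kernel $\varphi_1$. We have no closed form for $\Lambda(L)$ when $L\ge2$.

## 5. Kernels of variable sign.

In this section $w$ is a nonrandom integrable function with $\int w=1$, not necessarily nonnegative, and $f_n$ is given by (1.2). By the Corollary, no fixed exponential rate of growth of $n$ allows probability kernels to reach arbitrarily small errors. Kernels of variable sign behave differently.

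**PROPOSITION 1.** *Let $d\to\infty$, $\liminf n^{2/d}>3$ and $\varepsilon>0$. There are densities $f$ and kernels $w$, with $\int|w|$ bounded in $d$, such that $\limsup E\int|f_n-f|\le\varepsilon$.*

PROOF. Choose $0<a<b<1/2$ with $L=1+1/a<\liminf n^{2/d}$. Let $\mu$ be binomial with parameters $M$ and $b$, where $M$ is so large that $\mu[0,aM)\le\varepsilon/2$. Let $\mu^+$ be $\mu$ conditioned on $[aM,M]$.

The generating function $(1-b+bz)^M$ of $\mu$ has no zero in $|z|\le1$. Dividing the generating function of $\mu^+$ by it, we obtain an absolutely summable sequence $\nu$ with sum 1, carried by $[aM,\infty)$, such that $\mu*\nu=\mu^+$.

Define $f$ and $w$ from $\mu$ and $\nu$ as in the proof of Theorem 3 (ii). Every pair $(s,t)$ which occurs satisfies $s+t\le Lt$. By (4.6) and dominated convergence, $E\int|f_n-\sum_u\mu^+_u\varphi_u|\to0$. Finally, $\int|\sum_u\mu_u^+\varphi_u-f|\le2\mu[0,aM)\le\varepsilon$. ∎

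Exponential growth nevertheless remains necessary for every density.

**PROPOSITION 2.** *For every density $f$ on $R^d$ we have $E\int|f_n-f|>1/200$ under either of the following conditions:*

(a) *$n\le e^{d/16}/2200$;*

(b) *$n\le2^{d/2}e^{-\eta d}$ and $\int|w|\le e^{\eta^2d}/1100$ for some $0<\eta\le1/4$.*

PROOF. Suppose that $\varepsilon=E\int|f_n-f|\le1/200$. Put

$$g=f*w,\qquad h(z)=E|f_n(z)-g(z)|,\qquad p=f+|g|+h .$$

Then $\int|g-f|\le\varepsilon$, $\int h\le2\varepsilon$ and $\int p\le3$. Conditioning on $X_1$ gives $E|w(z-X_1)-g(z)|\le nh(z)$. Hence $\int|w|\le1+\varepsilon+2n\varepsilon\le2n$. So (a) implies (b) with $\eta=1/4$, and we assume (b).

We first bound the large values of the kernel. Fix $z$ with $(f*|w|)(z)<\infty$. Let $\zeta_j$ equal $|w(z-X_j)|$ if this exceeds $2np(z)$, and 0 otherwise, and put $a=E\zeta_1$. We claim that $a\le20h(z)$. If $h(z)=0$, then $a=0$, so let $h(z)>0$.

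We have $|w(z-X_j)-g(z)|\ge\zeta_j/2$. Symmetrization and Khinchin's inequality $E|\sum\pm c_j|\ge(\frac12\sum c_j^2)^{1/2}$ (Szarek [12]) give

$$nh(z)\ge\tfrac16E\Big(\sum_j\zeta_j^2\Big)^{1/2}.$$

Let $N_j$ be the number of nonzero $\zeta_i$ with $i\ne j$. By the Cauchy–Schwarz inequality, $(\sum\zeta_j^2)^{1/2}\ge\sum\zeta_j(1+N_j)^{-1/2}$. Here $N_j$ is independent of $\zeta_j$, and $EN_j\le a/(2p(z))\le a/(2h(z))$. Jensen's inequality now shows that $r=a/h(z)$ satisfies $r\le6(1+r/2)^{1/2}$. Thus $r\le20$, as claimed.

Let $Q$ be the measure with density $f(x)|w(y)|$, and consider the sets

$$B_1=\{|w(y)|>2np(x+y)\},\qquad B_2=\{f(x+y)>100|w(y)|\},$$

$$B_3=\big\{40n\,p(x+y)>\sqrt{f(x)|w(y)|}\,\big\}.$$

Integrating the claim over $z$ gives $Q(B_1)\le40\varepsilon\le0.2$. Directly, $Q(B_2)\le0.01$. Apply Lemma 2 with $\lambda=1/2$ and $\theta=2\eta$ to $f$ and the normalized functions $|w|$ and $p$. This gives

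$$Q(B_3)\le\big(120n\,2^{-d/2}\big)^{2\eta}e^{\eta^2d}\int|w|\le11e^{-\eta^2d}\int|w|\le0.01 .$$

Almost every pair outside these three sets satisfies

$$f(x)>100|w(y)|\ge f(x+y). \tag{5.1}$$

So (5.1) fails on a set of $Q$-mass at most $0.22$.

Let $v>0$ be a median of $f(X)$. Then

$$Q\{f(x+y)\ge v\}\ge\int_{f\ge v}g\ge\tfrac12-\varepsilon .$$

With (5.1) this gives $Q\{f(x)>v,\ 100|w(y)|\ge v\}\ge0.275$. Since $Q$ is a product measure and $P[f(X)\le v]\ge P[f(X)>v]$, we also have

$$Q\{f(x)\le v,\ 100|w(y)|\ge v\}\ge0.275 .$$

But (5.1) fails throughout this last set, which is a contradiction. ∎

For nonrandom kernels with $\int|w|=e^{o(d)}$, the critical value of $n^{2/d}$ for arbitrarily small error at the most favourable density therefore lies between 2 and 3. Its exact value remains open.
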